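\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\kb#1#2{|#1\rangle\!\langle #2 |}
\def\bk#1#2{\langle #1 |#2\rangle}
\def\ot{\otimes}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\begin{document}

\title[Multicopy Distinguishability of Product States]{Clique Numbers and Multicopy Distinguishability of Quantum Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kribs, Mintah, Nathanson and Pereira showed that the chordal graphs are exactly the graphs that guarantee one-way LOCC distinguishability of orthogonal product states. We ask how many copies of the unknown state restore this guarantee for other graphs. We prove that $d$ copies always suffice when the receiving party has dimension $d$, and that $O(\omega)$ copies always suffice when the graph has clique number $\omega$. The first bound is sharp, and the second is sharp up to its constant. The protocols make no errors, and neither bound depends on the number of states, the sender's dimension, or the angles between her states. In matrix terms, every positive semidefinite matrix has a Schur power, with exponent linear in the clique number of its graph, that decomposes over the cliques of that graph.
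\end{abstract}

\maketitle

\section{Introduction}

Two separated parties who are restricted to local operations and classical communication (LOCC) cannot always tell orthogonal states apart, even when these are product states \cite{BDF}. In one-way LOCC, where Alice measures and then sends a single message to Bob, the obstruction for product states can be described by graphs \cite{KMNP20}. Kribs, Mintah, Nathanson and Pereira \cite{KMNP} proved that a graph guarantees one-way distinguishability exactly when it is chordal. Their proof rests on the decomposition of sparse positive semidefinite matrices over cliques \cite{PPS}. Kim, Kribs, Nathanson, Pereira and Plosker \cite{KKNPP} have since taken up the corresponding question for two-way protocols. In these papers the parties hold a single copy of the state.

With enough copies, any orthogonal pure states can be distinguished. Walgate, Short, Hardy and Vedral \cite{WSHV} showed that $n-1$ copies suffice for $n$ states. For bipartite product states and two-way LOCC, Shu \cite{Shu} lowered this to $\lceil n/4\rceil$, and Guo and Li \cite{GL} lowered it to $o(n)$. Related bounds are known for product bases under restricted communication \cite{HS}, and a constant number of copies suffices for maximally entangled states with two-way LOCC \cite{Lim}. The bounds for product states come from discarding some states with each copy, and they grow with the number of states.

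In this paper we ask how many copies a given graph requires in one-way LOCC. This defines a graph parameter $c(G)$, which equals $1$ precisely on chordal graphs. We first show that $c(G)\le \eta_+(\overline G)$, where $\eta_+$ is the minimum rank parameter used in \cite{KMNP} to prove \emph{in}distinguishability. It follows that $\dim\cH_B$ copies always suffice, and that the worst case for $n$ product states is exactly $\min\{\dim\cH_B,\lfloor n/2\rfloor\}$. We then remove the dimension altogether and show that $c(G)$ is at most a constant times the clique number of $G$. This extends the chordal decomposition theorem to all graphs, at the price of a Schur power whose exponent has the best possible order. To our knowledge, no bound in terms of the clique number alone was known. Along the way we compute $c(G)$ for all weakly chordal graphs and all triangle-free graphs.

Section~2 fixes notation and defines $c(G)$. Section~3 proves the dimension bound and the matching lower bound, and Section~4 proves the clique number bound. Each of these two sections ends with applications and examples.

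\section{Preliminaries}

All Hilbert spaces are complex and finite-dimensional, and graphs are simple with vertex set $V=\{1,\dots,n\}$. We write $\overline G$ for the complement of $G$, and $G'\le G$ if every edge of $G'$ is an edge of $G$. The clique number and chromatic number are $\omega(G)$ and $\chi(G)$. The \emph{induced matching number} $\nu(G)$ is the largest number of disjoint edges whose endpoints span no other edge. A graph is \emph{chordal} if it has no induced cycle of length at least four.

As in \cite{KMNP}, $\cS_G$ is the space of $n\times n$ matrices whose $(i,j)$ entry vanishes when $i,j$ are distinct and non-adjacent. The least rank of a positive semidefinite matrix in $\cS_G$ with no zero on its diagonal is $\eta_+(G)$. Thus $\eta_+(\overline G)$ is the least $d$ for which the vertices can be given unit vectors in $\C^d$ so that vertices adjacent in $G$ get orthogonal vectors. In particular
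\[
\omega(G)\le\eta_+(\overline G)\le\chi(G).
\]
The Schur (entrywise) product is written $M\circ N$, and $M^{\circ k}$ is the $k$th Schur power.

Let $\cS=\{\ket{a_i}\ot\ket{b_i}\}_{i\in V}$ be product states in $\cH_A\ot\cH_B$. Distinct $i,j$ are adjacent in Alice's graph $G_A$ when $\bk{a_i}{a_j}\neq0$, and in Bob's graph $G_B$ when $\bk{b_i}{b_j}\ne0$. Orthogonality of $\cS$ amounts to $G_A\le\overline{G_B}$.

We call $\cS$ \emph{$k$-copy distinguishable} if the states $\ket{a_i}^{\ot k}\ot\ket{b_i}^{\ot k}$ can be identified without error by one-way LOCC from Alice to Bob. Alice may use any positive operator valued measure (POVM) $\{E_x\}$ on $\cH_A^{\ot k}$. The \emph{candidate set} of her outcome $x$ is
\[
T_x=\{i\in V: E_x\ket{a_i}^{\ot k}\ne0\}.
\]
Her measurement does not affect Bob's state, so he can finish exactly when each $T_x$ is a clique of $\overline{G_B}$. He then needs only one of his copies. If Alice measures disjoint batches of copies, the final candidate set is the intersection of those of the batches.

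We use the following form of \cite[Theorem 1]{KMNP}, in which zero operators and zero summands are permitted.

\begin{lem}\label{gram}
Let $M$ be the Gram matrix of a finite family of unit vectors, and let $T_1,\dots,T_m$ be sets of indices. There is a POVM $\{E_x\}_{x=1}^m$ such that $E_x$ annihilates every vector with index outside $T_x$ if and only if $M=\sum_x M_x$, where each $M_x$ is positive semidefinite and vanishes outside $T_x\times T_x$.
\end{lem}

\begin{defn}
The \emph{copy number} $c(G)$ is the least $k\geq 1$ such that every collection of product states with $G_A\le G\le\overline{G_B}$ is $k$-copy distinguishable.
\end{defn}

In this language, \cite[Theorem 2]{KMNP} says that $c(G)=1$ if and only if $G$ is chordal. By an \emph{Alice family for $G$} we mean unit vectors $\{\ket{a_i}\}_{i\in V}$ whose Gram matrix lies in $\cS_G$.

\begin{lem}\label{equiv}
For a graph $G$ and an integer $k\ge1$, the following are equivalent.
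\begin{enumerate}
\item $c(G)\le k$.
\item Every Alice family for $G$ has a POVM on $k$ copies whose candidate sets are cliques of $G$.
\item For every positive semidefinite $M\in\cS_G$, the matrix $M^{\circ k}$ is a sum of rank one positive semidefinite matrices supported on cliques of $G$.
\end{enumerate}
\end{lem}

\begin{proof}
Cliques of $G$ are cliques of $\overline{G_B}$, so (2) implies (1). For the converse, choose Bob's states with $G_B=\overline G$. For instance, their Gram matrix can be the identity plus a small multiple of the adjacency matrix of $\overline G$.

If an Alice family has Gram matrix $M$, then its $k$-fold tensor powers have Gram matrix $M^{\circ k}$. By Lemma~\ref{gram}, (2) is therefore equivalent to (3) for matrices with unit diagonal. Every positive semidefinite matrix in $\cS_G$ is $DMD$ for such an $M$ and a diagonal $D\ge0$, which gives (3) in general.
\end{proof}

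We also record two elementary ways of using copies one at a time.

\begin{lem}\label{easy}
Let $G$ be a graph.
\begin{enumerate}
\item If $G$ is the intersection of $k$ chordal graphs on $V$, then $c(G)\le k$.
\item For any Alice family for $G$, a candidate set $T$ can be reduced to a clique of $G$ with $\lfloor |T|/2\rfloor$ further copies.
\end{enumerate}
\end{lem}

\begin{proof}
An Alice family for $G$ is also one for each of the chordal graphs. So Alice can use one copy to reach a clique of each, and the intersection of these is a clique of $G$. This proves (1).

For (2), take a maximal collection of disjoint non-adjacent pairs in $T$. The unpaired vertices of $T$ form a clique. For each pair $\{u,v\}$, measure one copy with the projections $\kb{a_u}{a_u}$, $\kb{a_v}{a_v}$ and the complement of their sum. A paired vertex $u$ remains a candidate only if the outcome was $\kb{a_u}{a_u}$, and then every other remaining candidate is adjacent to $u$.
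\end{proof}

\section{Copy Numbers and Representations of Minimum Rank}

Alice could identify the state by herself if she had Bob's half of it. The idea of our first protocol is to give her $d$ auxiliary systems, one of which is certain to be in Bob's state, whatever that state is. The antisymmetric state has this property because it takes the same form in every orthonormal basis, a standard fact with many other uses \cite{Cab}.

\begin{thm}\label{dimthm}
Every graph $G$ satisfies $c(G)\le\eta_+(\overline G)$. In particular, every set of orthonormal product states in $\cH_A\ot\C^d$ is $d$-copy distinguishable.
\end{thm}

\begin{proof}
Let $d=\eta_+(\overline G)$, and choose unit vectors $\ket{b_i}\in\C^d$ that are orthogonal on adjacent vertices of $G$. Given an Alice family for $G$, the vectors $\ket{a_i}\ot\ket{b_i}$ are orthonormal. Let $\Pi_1,\dots,\Pi_n$ be the projections onto them, and put $\Pi_0=I-\sum_{i\geq 1}\Pi_i$.

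Alice prepares $d$ auxiliary systems of her own in the state
\[
\ket{\Omega}=\frac1{\sqrt{d!}}\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,\ket{e_{\pi(1)}}\ot\cdots\ot\ket{e_{\pi(d)}},
\]
where $\ket{e_1},\dots,\ket{e_d}$ is an orthonormal basis of $\C^d$. Changing the basis multiplies $\ket\Omega$ by the determinant of a unitary, which is only a phase. For $t=1,\dots,d$, she measures $\{\Pi_0,\dots,\Pi_n\}$ on her $t$th copy together with the $t$th auxiliary system. This defines a POVM on $\cH_A^{\ot d}$ with outcomes $x=(x_1,\dots,x_d)$.

Suppose that $j\in T_x$, and expand $\ket\Omega$ in a basis with $\ket{e_1}=\ket{b_j}$. The outcome $x$ has nonzero probability on $\ket{a_j}^{\ot d}$, so some permutation $\pi$ satisfies
\[
\Pi_{x_t}\big(\ket{a_j}\ot\ket{e_{\pi(t)}}\big)\neq0\qquad\text{for all }t.
\]
This has two consequences.
\begin{enumerate}
\item[(i)] For the $t$ with $\pi(t)=1$, the vector being projected is $\ket{a_j}\ot\ket{b_j}$, so $x_t=j$.
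\item[(ii)] For every $t$ with $x_t\ne0$, we have $\bk{a_{x_t}}{a_j}\ne0$.
\end{enumerate}
Now let $i,j\in T_x$ be distinct. By (i) applied to $i$, we have $i=x_t$ for some $t$. By (ii) applied to $j$, we get $\bk{a_i}{a_j}\neq0$. Hence $T_x$ is a clique of $G$, and $c(G)\le d$ by Lemma~\ref{equiv}.

For the last assertion take $G=G_A$. Bob's states show that $\eta_+(\overline{G_A})$ is at most the dimension of his system.
\end{proof}

The matching lower bound needs only a qubit on Alice's side and classical information on Bob's. It is an instance of discrimination with post-measurement information \cite{BWW}, and the case $\nu=2$ is \cite[Example 2]{KMNP}.

\begin{lem}\label{qubit}
Let $\{\ket{u_t},\ket{v_t}\}$, $1\le t\le\nu$, be orthonormal bases of a two-dimensional subspace of $\cH_A$, with no two of the $2\nu$ vectors parallel. Suppose that a POVM on $k$ copies has no candidate set containing both vectors of one of these bases. Then $k\ge\nu$.
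\end{lem}

\begin{proof}
Choose an element $E$ of the POVM with $E\ket{u_1}^{\ot k}\ne0$. On the two-dimensional subspace, $p(z)=\bra{u_1}^{\ot k}E\ket{z}^{\ot k}$ is a homogeneous polynomial of degree $k$ with $p(u_1)>0$. It vanishes on at least one vector of each basis. A nonzero form of degree $k$ in two variables vanishes on at most $k$ lines, so $k\ge\nu$.
\end{proof}

\begin{thm}\label{sharp}
\leavevmode
\begin{enumerate}
\item Every graph $G$ satisfies $c(G)\ge\nu(\overline G)$.
\item Let $m\ge2$ and $2\le n\le md$. The least $k$ such that every set of $n$ orthonormal product states in $\C^m\ot\C^d$ is $k$-copy distinguishable is
\[
k=\min\{d,\lfloor n/2\rfloor\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (1), assign the bases of Lemma~\ref{qubit} to the edges of a largest induced matching of $\overline G$. Give the other vertices orthonormal vectors that are orthogonal to the two-dimensional subspace. Since the matching is induced, this is an Alice family for $G$. No clique of $G$ contains both ends of a matching edge, so Lemmas~\ref{equiv} and~\ref{qubit} apply.

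In (2), the upper bound follows from Theorem~\ref{dimthm} and Lemma~\ref{easy}(2). For the lower bound put $\nu=\min\{d,\lfloor n/2\rfloor\}$, and take the states $\ket{u_t}\ot\ket{e_t}$ and $\ket{v_t}\ot\ket{e_t}$ for $t\le\nu$. They extend to an orthonormal product basis of $\C^m\ot\C^d$, from which we add $n-2\nu$ more states. By Lemma~\ref{qubit}, the resulting set needs $\nu$ copies.
\end{proof}

\begin{rmk}
A simpler protocol spends one copy on each colour class of $G$, projecting onto the orthonormal states in that class. It gives $c(G)\le\chi(G)$, as does Lemma~\ref{easy}(1) combined with the bound of McKee and Scheinerman \cite{MS} on the number of chordal graphs needed. This bound can be exponentially weaker than Theorem~\ref{dimthm}. Let $G$ be the graph on $\{\pm1\}^d$ in which orthogonal vectors are adjacent, with $d$ divisible by $4$. Then $\chi(G)$ grows exponentially in $d$ by a theorem of Frankl and R\"odl \cite{FR}, while $c(G)\le d$.
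\end{rmk}

\subsection{Applications and Examples}

In a \emph{product measurement} the parties measure independently and compare their results afterwards. With one copy, the graphs that guarantee success are the split graphs \cite[Theorem 3.9]{KKNPP}. With several copies we have the following.

\begin{cor}
Let $m,d\ge2$. Every set of orthonormal product states in $\C^m\ot\C^d$ can be distinguished by a product measurement on $\max\{m,d\}$ copies, and some such set needs this many.
\end{cor}

\begin{proof}
By Theorem~\ref{dimthm} and Lemma~\ref{equiv}, Alice can reach a clique of $G_A$ with $d$ copies, and Bob can reach a clique of $G_B$ with $m$ copies. The two graphs have no common edge, so the true state is the only vertex in both cliques. A product measurement is a one-way protocol in either direction, so the lower bound follows from Theorem~\ref{sharp}(2) with $n=md$.
\end{proof}

A graph is \emph{weakly chordal} if neither it nor its complement has an induced cycle of length at least five. For these graphs the lower bound is exact.

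\begin{cor}\label{weak}
If $G$ is weakly chordal and not complete, then $c(G)=\nu(\overline G)$.
\end{cor}

\begin{proof}
Busch, Dragan and Sritharan \cite{BDS} proved that the edges of a weakly chordal graph $H$ can be covered by $\nu(H)$ subgraphs whose complements are chordal. Adding isolated vertices preserves this property, so the subgraphs may be taken to be spanning. With $H=\overline G$, this makes $G$ an intersection of $\nu(\overline G)$ chordal graphs. Now use Lemma~\ref{easy}(1) and Theorem~\ref{sharp}(1).
\end{proof}

\begin{exa}
We compute the copy numbers of the graphs $B_d$ and $G_d$ of \cite[Section 4.1]{KMNP}, for $d\geq 3$. Each has four blocks $K_{d-1},\overline{K_{d-1}},\overline{K_{d-1}},K_{d-1}$ in a row, with consecutive blocks completely joined, and a fifth block completely joined to the two middle ones. In $B_d$ the fifth block is one vertex. In the graph $G_d$ of the Bullseye Basis, where $d$ is odd, it is $G_{d-2}$, with $G_1=K_1$.

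Both graphs are self-complementary. An induced cycle of length at least five either lies in one block or has at most one vertex in each block. The five blocks do not form a five-cycle, so by induction both graphs are weakly chordal. An induced matching that uses a vertex of a middle block has at most two edges. Any other induced matching lies in the remaining three blocks, which have no edges between them. So $\nu$ exceeds the induced matching number of the fifth block by exactly two, and Corollary~\ref{weak} gives
\[
c(B_d)=2,\qquad c(G_d)=d-1.
\]
For $d=3$, this shows that the nine states of \cite{BDF} are $2$-copy distinguishable.
\end{exa}

\begin{exa}
Theorem~\ref{dimthm} has no analogue for entangled states, even when Bob holds a qubit. In $\C^n$ let $\ket e=n^{-1/2}\sum_{j=1}^n\ket j$ and $\ket{f_i}=\sqrt n\,\ket i-\ket e$. Then $\bk{f_i}{f_j}=n\delta_{ij}-1$, so the $n$ unnormalized states
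\[
\ket{f_i}\ot\ket0+\ket e\ot\ket1\in\C^n\ot\C^2
\]
are orthogonal. In a one-way protocol on $k$ copies, we may refine Alice's POVM to rank one elements. One of them, say $\kb\varphi\varphi$, has $\bra\varphi(\ket e^{\ot k})\ne0$. After that outcome, each of Bob's $n$ possible vectors has a nonzero coefficient on $\ket1^{\ot k}$. These nonzero vectors must be mutually orthogonal, so $k\ge\log_2n$.
\end{exa}

\section{Copy Numbers and Clique Numbers}

The parameter $\eta_+(\overline G)$ is not bounded by any function of $\omega(G)$; see Example~\ref{triangle}. We now show that the copy number is. Throughout this section we fix a graph $G$ with clique number $\omega$, and an Alice family for $G$ in a space $\cH$.

When the overlaps between states are bounded away from $1$, a large Schur power of the Gram matrix is diagonally dominant, and Alice can narrow the state down to two candidates. A quantitative statement of this kind is \cite[Corollary 18]{JLRS}, where the number of copies depends on $n$ and on the largest overlap. Our states may be arbitrarily numerous and arbitrarily close together. We will therefore group them into clusters of at most $\omega$ states, and colour the clusters with a bounded number of colours. On $O(\omega)$ copies, the clusters of any one colour will span nearly orthogonal subspaces.

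For $Y\subseteq V$ and $k\ge0$, let $W_k(Y)$ be the span of $\{\ket{a_i}^{\ot k}:i\in Y\}$, where $\cH^{\ot0}=\C$ and $W_k(\emptyset)=\{0\}$. Let $P_k(Y)$ be the projection onto $W_k(Y)$, and put
\[
h_k(Y,Z)=\|P_k(Y)P_k(Z)\|.
\]
This is symmetric in $Y$ and $Z$. It is non-increasing in $k$, because
\begin{equation}\label{nest}
W_{k+t}(Y)\subseteq\cH^{\ot t}\ot W_k(Y).
\end{equation}

The first lemma is a block form of the fact that diagonally dominant matrices have factor width at most two \cite{BCPT}; see also \cite{ZSP}.

\begin{lem}\label{dominant}
Let $Y_1,\dots,Y_m\subseteq V$ be disjoint, and suppose that $\sum_{q\ne p}h_k(Y_p,Y_q)\le1$ for every $p$. Then there is a POVM on $k$ copies each of whose candidate sets meets at most two of these sets. Moreover, a candidate set meets both $Y_p$ and $Y_q$ only if $h_k(Y_p,Y_q)>0$.
\end{lem}

\begin{proof}
Write $h_{pq}=h_k(Y_p,Y_q)$, and let $X_p$ be the matrix with columns $\ket{a_i}^{\ot k}$, $i\in Y_p$. For $u\in W_k(Y_p)$ and $v\in W_k(Y_q)$ we have $2|\bk uv|\le h_{pq}(\|u\|^2+\|v\|^2)$. Hence
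\[
\begin{pmatrix}h_{pq}X_p^*X_p&X_p^*X_q\\ X_q^*X_p&h_{pq}X_q^*X_q\end{pmatrix}\ge0,
\]
and this matrix is zero if $h_{pq}=0$. The Gram matrix of the vectors $\ket{a_i}^{\ot k}$, $i\in\bigcup_pY_p$, is the sum of these matrices over $p<q$ and of the diagonal blocks $(1-\sum_{q\ne p}h_{pq})X_p^*X_p\geq 0$. Apply Lemma~\ref{gram} to the nonzero summands.
\end{proof}

To estimate $h_k$ we cannot expand vectors in terms of the states, since the coefficients may be arbitrarily large. The next lemma avoids this by removing one tensor factor at a time.

\begin{lem}\label{overlap}
Let $Y'\subseteq Y$ and $Z$ be sets of vertices, and let $\tau\ge0$ satisfy $|\bk{a_y}{a_z}|\le\tau$ for all $y\in Y\setminus Y'$ and $z\in Z$. Then for all integers $k,t\ge0$ and all $0<\theta\le1$,
\[
h_{k+t}(Y,Z)\le h_k(Y',Z)+\theta^{-|Y|-|Z|}(\tau+2\theta)^t .
\]
\end{lem}

\begin{proof}
List $Y\setminus Y'$ as $y_1,y_2,\dots$ and $Z$ as $z_1,z_2,\dots$. Put $Y_l=Y'\cup\{y_1,\dots,y_l\}$ and $Z_m=\{z_1,\dots,z_m\}$. With $k$ fixed, define
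\[
Q_t=I^{\ot t}\ot\big(I-P_k(Y')\big),\qquad
g_t(l,m)=\|P_{k+t}(Y_l)\,Q_t\,P_{k+t}(Z_m)\|.
\]
Then $g_0\le1$ and $g_t(l,0)=0$, and \eqref{nest} gives $g_t(0,m)=0$.

Let $l,m,t\ge1$, and let $u\in W_{k+t}(Y_l)$ be a unit vector. It is a multiple of $\ket{a_{y_l}}^{\ot(k+t)}$ plus an element of $W_{k+t}(Y_{l-1})$, and the latter is fixed by the projection $I\ot P_{k+t-1}(Y_{l-1})$. Applying this projection and its complement to $u$ gives an orthogonal decomposition
\[
u=u'+a_{y_l}\ot u'',\qquad u'\in\cH\ot W_{k+t-1}(Y_{l-1}),\quad u''\in W_{k+t-1}(Y_l).
\]
In particular $\|u'\|,\|u''\|\le1$. Decompose a unit vector $v\in W_{k+t}(Z_m)$ as $v'+a_{z_m}\ot v''$ in the same way. Since $Q_t=I\ot Q_{t-1}$,
\[
\bra uQ_t\ket v=\bk{a_{y_l}}{a_{z_m}}\bra{u''}Q_{t-1}\ket{v''}+\bra{u'}Q_t\ket v+\bra{a_{y_l}\ot u''}Q_t\ket{v'} .
\]
Here $v\in\cH\ot W_{k+t-1}(Z_m)$, and tensoring an operator with the identity does not change its norm. Therefore
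\[
g_t(l,m)\le\tau\, g_{t-1}(l,m)+g_{t-1}(l-1,m)+g_{t-1}(l,m-1).
\]
Induction on $t$ now gives $g_t(l,m)\le\theta^{-l-m}(\tau+2\theta)^t$.

Finally, $I-Q_t=I^{\ot t}\ot P_k(Y')$, so \eqref{nest} shows that $\|(I-Q_t)P_{k+t}(Z)\|\le h_k(Y',Z)$. The lemma follows by inserting $Q_t+(I-Q_t)$ between $P_{k+t}(Y)$ and $P_{k+t}(Z)$.
\end{proof}

To construct the clusters we use the pseudometric
\[
\rho(i,j)=\big\|\,\kb{a_i}{a_i}-\kb{a_j}{a_j}\,\big\|=\sqrt{1-|\bk{a_i}{a_j}|^2}
\]
on $V$, with closed balls $B(x,r)\subseteq V$. Distinct non-adjacent vertices are at distance $1$. So a ball of radius less than $1/2$ is a clique, and
\begin{equation}\label{ball}
|B(x,r)|\le\omega\qquad\text{for } r<1/2 .
\end{equation}
Set $r_0=10^{-3}$ and $f(r)=\omega\,(r/r_0)^4$. The next proof uses a Vitali covering, followed by an absorption of small sets into large ones like that in the union theorem for asymptotic dimension \cite{BD}.

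\begin{lem}\label{clusters}
There is an absolute constant $C_0$ for which the following holds. The set $V$ has a partition into clusters, coloured with at most $C_0$ colours, where each cluster $Z$ has a centre $x_Z\in V$ and a radius $r_Z\in[r_0\omega^{-1/4},r_0]$, and:
\begin{enumerate}
\item $Z\subseteq B(x_Z,3r_Z)$;
\item $|B(x_Z,r)|\le f(r)$ whenever $r_Z<r<1/2$;
\item any two distinct clusters of the same colour can be named $Y$ and $Z$ in such a way that $\rho(y,x_Z)\ge9r_Z$ for all $y\in Y$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\in V$, let $r(x)$ be the largest $r\le r_0$ with $|B(x,r)|\ge f(r)$. The maximum exists because $|B(x,r)|$ is non-decreasing and $f$ is continuous. It is at least $r_0\omega^{-1/4}$, where $f$ equals $1$. By maximality for $r\le r_0$, and by \eqref{ball} for $r>r_0$,
\begin{equation}\label{sparse}
|B(x,r)|\le f(r)\qquad\text{for } r(x)<r<1/2 .
\end{equation}

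Order the vertices so that $r(x)$ is non-increasing. Going through them in this order, declare $x$ to be a \emph{site} if $B(x,r(x))$ is disjoint from the corresponding balls of all earlier sites. Every vertex lies in $B(x,2r(x))$ for some site $x$. Assign each vertex to one such site, with each site assigned to itself.

Say that two distinct sites $x,y$ with $r(y)\le r(x)$ \emph{conflict} if $r(y)>r(x)/13$ and $\rho(x,y)<13r(x)$. If $y$ conflicts with a given site $x$, in either role, then $r(x)/13<r(y)<13r(x)$ and $B(y,r(y))\subseteq B(x,182r(x))$. These balls $B(y,r(y))$ are disjoint, and each has at least $f(r(x)/13)$ vertices. As $182r_0<1/2$, it follows from \eqref{sparse} that $x$ conflicts with at most $(13\cdot182)^4$ sites. So we can colour the sites with $C_0=(13\cdot182)^4+1$ colours, giving conflicting sites different colours.

From now on consider only the sites of one colour. If a site $y$ has an earlier site $x$ with
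\[
\rho(x,y)\le2r(x)+10r(y),
\]
choose one such $x$ as the \emph{parent} of $y$. Then $\rho(x,y)<13r(x)$, and since there is no conflict, $r(y)\le r(x)/13$. The sites now form a rooted forest. Let $D(x)$ be the set of vertices assigned to $x$ or to a descendant of $x$. Then $D(x)\subseteq B(x,3r(x))$, by induction from the leaves, since each child $y$ of $x$ satisfies
\begin{equation}\label{child}
D(y)\subseteq B(y,3r(y))\subseteq B\big(x,2r(x)+13r(y)\big)\subseteq B(x,3r(x)).
\end{equation}
The clusters of this colour are the sets $D(x)$ for roots $x$, with centre $x$ and radius $r(x)$. They satisfy (1) and (2).

For (3), let $x$ and $z$ be roots with $x$ earlier than $z$, and put $r=r(z)$. Since $z$ has no parent,
\begin{equation}\label{root}
\rho(w,z)>2r(w)+10r\qquad\text{for every site $w$ earlier than $z$.}
\end{equation}
Let $v\in D(x)$ be assigned to the site $s$. If $s$ is earlier than $z$, then \eqref{root} gives $\rho(v,z)>10r$. Otherwise, the path from $x$ to $s$ in the forest contains a site $y$ later than $z$ whose parent $w$ is earlier than $z$. Note that $v\in D(y)$ and $r(y)\le r$. If $r(y)\le r/13$, then \eqref{child} gives $\rho(v,w)\le2r(w)+r$, and so $\rho(v,z)>9r$ by \eqref{root}. If $r(y)>r/13$, then $\rho(y,z)\ge13r$ because $y$ and $z$ do not conflict, and so $\rho(v,z)\ge10r$. Thus (3) holds with $Y=D(x)$ and $Z=D(z)$.
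\end{proof}

These three lemmas yield the main result of the section.

\begin{thm}\label{cliquethm}
There is an absolute constant $C$ such that $c(G)\le C\,\omega(G)$ for every graph $G$. In particular, every set of orthonormal product states can be distinguished by one-way LOCC from Alice to Bob with at most $C\,\omega(G_A)$ copies.
\end{thm}

\begin{proof}
Take the clusters of Lemma~\ref{clusters}. Each has at most $\omega$ vertices, by \eqref{ball}. We claim that there is an absolute integer constant $C_1$ such that, for $k=C_1\omega$ and every cluster $Y$,
\begin{equation}\label{goal}
\sum_Z h_k(Y,Z)\le1,
\end{equation}
where $Z$ runs over the other clusters with the same colour as $Y$.

Given the claim, Alice applies Lemma~\ref{dominant} to each colour, using a separate batch of $k$ copies each time. Her candidate set then meets at most two clusters of each colour, so it has at most $2C_0\omega$ vertices. By Lemma~\ref{easy}(2), another $C_0\omega$ copies reduce it to a clique. By Lemma~\ref{equiv}, the theorem holds with $C=C_0(C_1+1)$.

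To prove \eqref{goal}, call $Z$ \emph{near} $Y$ if $\rho(y,z)\le1/4$ for some $y\in Y$ and $z\in Z$, and \emph{far} otherwise. We show that each kind contributes at most $1/2$.

\smallskip
\noindent\emph{Near clusters.} Every cluster near $Y$ meets $B(x_Y,1/4+3r_0)$, so by \eqref{ball} there are at most $\omega$ of them. It is enough to prove that $h_k(Y,Z)\le1/(2\omega)$ for any two distinct clusters of the same colour. Since $h_k$ is symmetric, we may name them as in Lemma~\ref{clusters}(3).

Put $r=r_Z$, and let $J$ be the integer with $4r\le2^{-J}<8r$. The bounds on $r$ give $2\le J\le10\omega$. Define
\[
Y_1=Y,\qquad Y_j=Y\cap B(x_Z,2^{-j})\quad\text{for }2\le j\le J .
\]
Then $Y_J=\emptyset$. Fix $j$ with $1\le j<J$. Both $|Y_j|$ and $|Z|$ are at most $f(2^{-j})=r_0^{-4}\omega16^{-j}$. This follows from Lemma~\ref{clusters}(1) and (2) when $j\ge2$, and from $\omega\le f(1/2)$ when $j=1$. Also, for $y\in Y_j\setminus Y_{j+1}$ and $z\in Z$,
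\[
\rho(y,z)\ge2^{-j-1}-3r\ge2^{-j-3},
\]
and hence $|\bk{a_y}{a_z}|\le1-2^{-2j-7}$.

Apply Lemma~\ref{overlap} to $Y_{j+1}\subseteq Y_j$ and $Z$, with
\[
\tau=1-2^{-2j-7},\qquad\theta=2^{-2j-9},\qquad t=t_j=\big\lceil2^8(8r_0^{-4}+A)\,\omega\,2^{-j}\big\rceil,
\]
where $A>0$ will be chosen shortly. Here $\tau+2\theta=1-2^{-2j-8}$. Since $2(2j+9)\ln2\le8\cdot2^j$, the error term in that lemma is at most
\[
\exp\big(8r_0^{-4}\omega\,8^{-j}-2^{-2j-8}t_j\big)\le\exp(-A\omega\,8^{-j})\le\exp(-Ar_0^3\,\omega^{1/4}).
\]
The last step uses $2^{-j}\ge r\ge r_0\omega^{-1/4}$. Starting from $h_0(Y_J,Z)=0$ and taking $j=J-1,\dots,1$ in turn, we obtain
\[
h_{t_1+\dots+t_{J-1}}(Y,Z)\le10\,\omega\exp(-Ar_0^3\,\omega^{1/4}).
\]
Choose the absolute constant $A$ so that the right side is at most $1/(2\omega)$ for all $\omega\ge1$. We have $\sum_jt_j\le\big(2^8(8r_0^{-4}+A)+10\big)\omega$, so the required bound holds once $C_1$ is large enough.

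\smallskip
\noindent\emph{Far clusters.} For $Z$ far from $Y$, let $\tau_Z$ be the maximum of $|\bk{a_y}{a_z}|$ over $y\in Y$ and $z\in Z$. Then $\tau_Z\le\beta$, where $\beta=\sqrt{15}/4<1$. Clusters with $\tau_Z=0$ contribute nothing. Fix $\gamma\ge1$ with $\beta^{1/2}+2\beta^{\gamma-1/2}\le1$, so that $\tau+2\tau^\gamma\le\tau^{1/2}$ for $0<\tau\le\beta$. Lemma~\ref{overlap}, with $Y'=\emptyset$ and $\theta=\tau_Z^\gamma$, gives
\begin{equation}\label{far}
h_k(Y,Z)\le\tau_Z^{\,s},\qquad s=k/2-2\gamma\omega .
\end{equation}
We take $C_1$ large enough that $s>4\omega$.

Fix $y\in Y$ and $0<\varepsilon\le1$, and consider the vertices $z$ with $|\bk{a_y}{a_z}|\ge\varepsilon$. An independent set of $G$ corresponds to orthonormal vectors. So by Bessel's inequality, these vertices contain no independent set larger than $\alpha=\lfloor\varepsilon^{-2}\rfloor$. They also contain no clique larger than $\omega$. By the Erd\H{o}s--Szekeres bound for Ramsey numbers \cite{ES}, their number is less than
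\[
\binom{\alpha+\omega}{\omega}\le(\alpha+1)^\omega\le(2\varepsilon^{-2})^\omega .
\]
(Sharper counts follow from the work of Alon and Kahale \cite{AK}, but we do not need them.)

Each $\tau_Z$ is attained at some pair $(y,z)$, and different clusters give different pairs. Group the pairs according to the integer $l\ge1$ with $\beta^{l+1}<|\bk{a_y}{a_z}|\le\beta^l$. By \eqref{far}, the far clusters contribute at most
\[
\omega\sum_{l\ge1}\big(2\beta^{-2(l+1)}\big)^{\omega}\beta^{ls}\le\omega\,2^\omega\sum_{l\ge1}\beta^{\,l(s-4\omega)} .
\]
Since $s-4\omega=(C_1/2-2\gamma-4)\omega$, this is at most $1/2$ for all $\omega\ge1$ once $C_1$ is large enough. This proves \eqref{goal}.
\end{proof}

\subsection{Applications and Examples}

Theorem~\ref{cliquethm} has the right order of growth. In fact the clique number determines, up to a constant factor, the worst copy number among the subgraphs of any given graph.

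\begin{cor}\label{order}
For every integer $w\ge1$ and every graph $G$,
\[
w\le\max_{\omega(G')\le w}c(G')\le Cw,
\qquad
\lfloor\omega(G)/2\rfloor\le\max_{G'\le G}c(G')\le C\,\omega(G).
\]
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{cliquethm}, and the lower bounds come from Theorem~\ref{sharp}(1). For the first, let $G'$ be the complement of $w$ disjoint edges. For the second, delete from $G$ a maximum matching of a largest clique.
\end{proof}

For chordal $G$, every positive semidefinite matrix in $\cS_G$ decomposes over cliques \cite{PPS}. Johnston, Moein and Plosker \cite[Theorem 2]{JMP} deduced that such a matrix has \emph{factor width} at most $\omega(G)$. This means that it is a sum of matrices $vv^*$ in which each $v$ has at most $\omega(G)$ nonzero entries. Both statements hold for every graph after taking a Schur power whose exponent does not depend on the matrix.

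\begin{cor}\label{matrix}
Let $M\in\cS_G$ be positive semidefinite, and let $k$ be an integer with $k\ge\min\{\eta_+(\overline G),\,C\omega(G)\}$.
\begin{enumerate}
\item $M^{\circ k}$ is a sum of rank one positive semidefinite matrices supported on cliques of $G$. In particular, it has factor width at most $\omega(G)$.
\item If $X$ is Hermitian and its principal submatrix on every clique of $G$ is positive semidefinite, then $X\circ M^{\circ k}$ is positive semidefinite.
\end{enumerate}
\end{cor}

\begin{proof}
Part (1) follows from Lemma~\ref{equiv} and Theorems~\ref{dimthm} and~\ref{cliquethm}. For (2), note that $X\circ vv^*\ge0$ whenever $v$ is supported on a clique.
\end{proof}

\begin{exa}\label{triangle}
Let $G$ be triangle-free. The neighbours of a vertex $i$ then carry orthonormal vectors, so
\[
\sum_{j\ne i}h_2(\{i\},\{j\})=\sum_{j\ne i}|\bk{a_i}{a_j}|^2\le1 .
\]
Lemma~\ref{dominant}, applied to singletons, gives $c(G)\le2$. Hence $c(G)=1$ if $G$ is a forest, and $c(G)=2$ otherwise. For instance, the five Tiles states of \cite{UPB}, whose graph is a five-cycle, are $2$-copy distinguishable.

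Triangle-free graphs can have arbitrarily large chromatic number \cite{Myc}. They therefore also have arbitrarily large $\eta_+(\overline G)$, since a cover of the unit sphere of $\C^d$ by finitely many sets of diameter less than $1$ colours every graph with $\eta_+(\overline G)\le d$. So Theorem~\ref{cliquethm} cannot be deduced from Theorem~\ref{dimthm}.
\end{exa}

\section{Conclusions and Future Work}

Chordality decides whether one copy always suffices for one-way discrimination of product states. We have determined the worst-case number of copies in general. In terms of Bob's dimension it is exactly that dimension, and in terms of the clique number it is linear.

The constant in Theorem~\ref{cliquethm} is very large, and we do not know whether $c(G)\le\omega(G)$ always holds. This inequality is true for triangle-free graphs by Example~\ref{triangle}. By Theorem~\ref{dimthm} it is also true whenever $\eta_+(\overline G)=\omega(G)$, which includes all perfect graphs. For an individual graph the clique number can be far too large an estimate, as chordal graphs show. It would be interesting to decide whether $c(G)$ is bounded by a function of the lower bound $\nu(\overline G)$. The first open case is that of graphs with no induced four-cycle. Finally, the protocol of Theorem~\ref{dimthm} uses entanglement among Alice's auxiliary systems, and we do not know whether $\dim\cH_B$ copies still suffice if she must measure her copies one at a time, with only classical memory.

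\end{document}
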